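\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\title{Near-Optimal Static Output Feedback Control for Lipschitz Nonlinear Systems subject to Time-Varying Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study static output feedback for discrete-time systems with one norm-bounded time-varying uncertainty block and an unknown, possibly time-dependent, globally Lipschitz nonlinearity. For a prescribed $H_\infty$ level, let $\gamma^*$ be the supremum of the Lipschitz constants that a static linear gain can tolerate. Existing LMI designs bound $\gamma^*$ from below, with no control of the gap. We give a finite branching LMI procedure that determines $\gamma^*$ to any additive accuracy $\e$ and, when $\gamma^*>\e$, returns a gain attaining it to that accuracy. The procedure uses no rank condition and does not restrict the Lyapunov function. With $m$ inputs and $p$ outputs, it solves at most $\exp(\min(m,p)^2\,\mathrm{poly}(1/\e))$ LMI problems of polynomial size. This number does not depend on the order of the plant, on $\max(m,p)$, or on the entries of the plant matrices. Each LMI problem is assumed to be solved exactly, and the worst-case constants are very large.
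\end{abstract}

\section{Introduction}

A constant gain from the measurements to the inputs is the simplest feedback controller to implement and one of the hardest to design. The set of stabilizing static output feedback (SOF) gains is not convex in general; see the surveys \cite{Syrmos,Sadabadi}. Deciding whether this set is empty has recently been proved NP-hard \cite{Lofberg,Ahmadi,Barkai,Liu}, even for discrete-time plants with one output \cite[Theorem 5]{Ahmadi}.

Most designs therefore rely on sufficient conditions written as linear matrix inequalities (LMIs) \cite{Crusius,Ho,Bedioui}. Our starting point is the work of Abbaszadeh and Marquez \cite{AM}. They consider Lipschitz systems with time-varying parametric uncertainty, and maximize the Lipschitz constant that their LMIs certify at a given $H_\infty$ level. Their Theorem 1 loses generality in three places. It uses a quadratic Lyapunov function, it bounds the cross terms separately, and it yields a gain only if the solution of the LMIs passes a rank test. The certified constant may thus be far from the best possible one, and the design may fail on a solvable problem.

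Methods without such conservatism exist for parts of the problem. For nominal plants there are decision methods \cite{Anderson} and convergent relaxations \cite{Henrion}. Liu \cite{Liu} gives an exact algorithm for nominal continuous-time stabilization whose exponent is linear in the number of effective gain parameters. That number can grow with $p$ even when $m=1$. For a fixed controller, stability under time-varying uncertainty is a joint spectral radius question. It can be approached by optimal control on the state space \cite{Wirth}, or by liftings and polynomial Lyapunov functions \cite{Blondel,Parrilo}. The scheme of \cite{Blondel} is polynomial in $n^{(\ln s)/\e}$ for $s$ matrices of order $n$. It gives no polynomial bound for a whole ball of perturbations.

This paper treats the complete problem of \cite{AM}, with the gain, the nonlinearity, the parametric uncertainty and the disturbance all present. We give a finite LMI procedure that returns a gain for the Lipschitz constant $\gamma$ whenever any gain works for $\gamma+\e$. This yields a necessary and sufficient condition for the strict $H_\infty$ problem, and it yields the true optimal Lipschitz constant to any additive accuracy. The number of LMI problems is bounded in terms of $\e$ and $\min(m,p)$ alone. To our knowledge, no such bound was known even for the analysis of a given gain. The price is that one LMI problem is replaced by a tree of them, of worst-case size exponential in $\min(m,p)^2$ and in a high power of $1/\e$.

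The main observation is that tolerating a Lipschitz nonlinearity forces dimension-free bounds on the closed loop. A candidate gain can then be tested on a time window whose length depends only on $\e$. When the test fails, it produces a short trajectory along which every good gain must differ from the candidate.

Several of the tools are borrowed. The invariant norm in Lemma 3 is that of Rota and Strang \cite{Rota}, and testing decrease over a window follows \cite{Aeyels}. Counterexample-guided design appears in \cite{Masti}, and trees that branch on counterexamples appear in \cite{Berger}. We bound the depth of our trees by Novikoff's perceptron argument \cite{Novikoff}. A fixed number of quadratic constraints is known to be tractable \cite{Barvinok,GP}, with an exponent that grows with their number. The LMI test used here for such constraints adapts eigenspace enumeration \cite{Kolla} and rounding by random signs \cite{NRT}.

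Section 2 states the problem. Section 3 contains the design and the main theorem. Section 4 shows that the resulting bounds on the nonlinear uncertainty are nearly sharp. Section 5 gives a plant that our theorem covers although no gain admits a quadratic Lyapunov function.

\section{Preliminaries and Problem Statement}

We consider the systems
\begin{align*}
(\Sigma_1):\quad x(k+1)&=(A+M_1F(k)N)x(k)+\Phi(k,x(k),u(k))+B_1u(k)+B_2w(k),\\
y(k)&=(C+M_2F(k)N)x(k)+Dw(k),\\
z(k)&=Hx(k),
\end{align*}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $w\in\ell_2$. The real matrices $F(k)$ are unknown and satisfy $F(k)^TF(k)\le I$. The function $\Phi$ is unknown and satisfies
\begin{equation}\label{lip}
\Phi(k,0,u)=0,\qquad |\Phi(k,x_1,u)-\Phi(k,x_2,u)|\le\gamma|x_1-x_2|
\end{equation}
for all values of its arguments, where $|\cdot|$ is the Euclidean norm. This is the globally Lipschitz case of \cite{AM}, except that $\Phi$ may depend on $k$ and that $B_1$ and $C$ need not have full rank. Section 4.2 shows that the dependence on $k$ does not change the margin of any gain with $KC\ne0$.

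Fix $\mu>0$. A gain $K$ is \emph{$\gamma$-admissible} if, for all such $F$ and $\Phi$, the feedback $u=Ky$ has two properties. The origin is globally asymptotically stable when $w=0$, and the $\ell_2$ norms satisfy $\|z\|\le\mu\|w\|$ when $x(0)=0$. Our aim is to compute and nearly attain
\[
\gamma^*=\sup\{\gamma\ge0:\ \text{a $\gamma$-admissible gain exists}\},
\]
where $\sup\emptyset=0$. If $K$ is $\gamma$-admissible, both matrices $A+B_1KC\pm\gamma I$ are Schur, which forces $\gamma<1$. Hence $\gamma^*\le1$.

We may assume $N\ne0$ and $H\ne0$. If $N=0$, replace $M_1,M_2$ by zero and $N$ by any nonzero matrix. If $H=0$, do the same with $B_2,D$ and $H$. After rescaling $w$ and $z$, the closed loop is described by
\begin{equation}\label{GK}
G(K)=\begin{bmatrix}A&\|N\|M_1&\mu^{-1}\|H\|B_2\\ N/\|N\|&0&0\\ H/\|H\|&0&0\end{bmatrix}+\widehat BK\widehat C,
\end{equation}
where $\widehat B=[\,B_1^T\ \ 0\ \ 0\,]^T$ and $\widehat C=[\,C\ \ \|N\|M_2\ \ \mu^{-1}\|H\|D\,]$. More generally, to any matrix
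\begin{equation}\label{pattern}
G=\begin{bmatrix}\cA&\cM&\cB\\ \cN&0&0\\ \cH&0&0\end{bmatrix}
\end{equation}
we attach the set $\cE_\gamma=\{\cA+\cM F\cN+\Delta:\|F\|\le1,\ \|\Delta\|\le\gamma\}$ and the system
\[
(\Sigma_2):\quad x(k+1)=E(k)x(k)+\cB w(k),\quad z(k)=\cH x(k),\quad E(k)\in\cE_\gamma .
\]
We call $G$ $\gamma$-admissible if products of matrices from $\cE_\gamma$ decay uniformly and exponentially in their length, and $\|z\|\le\|w\|$ on all trajectories of $(\Sigma_2)$ with $x(0)=0$. Note that $G^T$ also has the form \eqref{pattern}. Two elementary lemmas will be needed.

\medskip\noindent\textbf{Lemma 1.} \emph{(a) $K$ is $\gamma$-admissible if and only if $G(K)$ is. (b) $G$ is $\gamma$-admissible if and only if $G^T$ is.}

\medskip\noindent\textbf{Proof:} (a) Along any trajectory, \eqref{lip} gives $\Phi=\Delta(k)x(k)$ with $\|\Delta(k)\|\le\gamma$. This proves sufficiency. Conversely, every function $\Delta(k)x$ of this kind satisfies \eqref{lip}. So admissibility of $K$ gives the bound on $\|z\|$ and shows that every infinite product from $\cE_\gamma$ tends to zero. The space of sequences in $\cE_\gamma$ is compact. Hence there is a $j$ such that every sequence has an initial product of length at most $j$ and norm less than $1/2$. Uniform exponential decay follows.

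(b) Transposing a product reverses its factors and keeps its norm. On a finite horizon, the map from $w$ to $z$ has the blocks $\cH E(k-1)\cdots E(i+1)\cB$ for $i<k$. Its transpose, with time reversed, is the corresponding map of $G^T$ for the reversed sequence of the $E(k)^T$. So $G$ and $G^T$ have the same worst-case $\ell_2$ gain. $\blacksquare$

\medskip\noindent\textbf{Lemma 2.} \cite{Novikoff} \emph{In a Euclidean space, let $|e|\le1$ and $\langle b-a,e\rangle\ge s\ge0$. Then $|b-(a+se)|^2\le|b-a|^2-s^2$.}

\medskip\noindent This follows by expanding the square.

\subsection{Notation}

The symbol $\|\cdot\|$ denotes the spectral norm of a matrix and the $\ell_2$ norm of a finite or infinite sequence. The Frobenius norm is $\|\cdot\|_F$, and $X^+$ is the Moore--Penrose inverse of $X$. Inequalities between symmetric matrices refer to the semidefinite order. We put $r=\min(m,p)$ and write $\bar n$ for the larger dimension of the matrix $G(K)$. Throughout, $1/\e$ is an integer and $0<\e\le1/10$.

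\section{Static Output Feedback Stabilization}

We begin with the bounds that any good closed loop must satisfy. They involve neither the dimensions nor the plant data.

\medskip\noindent\textbf{Lemma 3.} \emph{Let $\gamma\ge0$ and let $K$ be $(\gamma+\e)$-admissible. Then both $G=G(K)$ and $G=G(K)^T$ have the following properties.
\begin{itemize}
\item[(P1)] Each block of $G$ has norm at most $1/\e$, and $\|G\|\le2/\e$.
\item[(P2)] A product of $j$ matrices from $\cE_\gamma$ has norm at most $\e^{-1}(1-\e^2)^j$.
\item[(P3)] Trajectories of $(\Sigma_2)$ with $E(k)\in\cE_\gamma$ and $x(0)=0$ satisfy $(1+\e^2)\|z\|^2\le\|w\|^2$.
\end{itemize}}

\noindent\textbf{Proof:} By the proof of Lemma 1(b), the properties are invariant under transposition. So let $G=G(K)$, for which $\|\cN\|=\|\cH\|=1$.

Let $\nu(x)$ be the supremum of $|\Psi x|$ over all finite products $\Psi$ from $\cE_{\gamma+\e}$, including $\Psi=I$. By Lemma 1, $\nu$ is a norm, and no matrix of $\cE_{\gamma+\e}$ increases it. Half the difference of two such matrices does not increase it either. This applies to $\cM F\cN$ with $\|F\|\le1$, and to every $\Delta$ with $\|\Delta\|\le\e$. Taking $\Delta=\e ba^T$ gives
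\begin{equation}\label{ecc}
\e\,\nu(b)\le\nu(a)\qquad\text{whenever }|a|=|b|=1 .
\end{equation}
So the spectral norm of any $n\times n$ matrix is at most $1/\e$ times its $\nu$-operator norm. It follows that $\|\cA\|\le1/\e$ and $\|\cM\|=\max_F\|\cM F\cN\|\le1/\e$. A pulse $w(0)$ can produce either of the outputs $z(2)=\cH(\cA\pm\Delta)\cB w(0)$. Thus $\|\cH\Delta\cB\|\le1$ for all $\|\Delta\|\le\e$, and $\|\cB\|\le1/\e$. Finally $\|G\|^2\le3\e^{-2}+2\le4\e^{-2}$. This proves (P1).

Let $E\in\cE_\gamma$ and $x\ne0$, and write $Ex=|Ex|\,b$ with $|b|=1$. The matrix $E+\e bx^T/|x|$ belongs to $\cE_{\gamma+\e}$, so
\[
\nu(Ex)+\e|x|\nu(b)\le\nu(x).
\]
By \eqref{ecc}, $|x|\nu(b)\ge\e\nu(x)$. Hence $\nu(Ex)\le(1-\e^2)\nu(x)$, and (P2) follows.

For (P3), fix a trajectory and a unit vector $h$ with $|\cH h|=1$. Put $\Gamma_k=\e hx(k)^T/|x(k)|$, with $\Gamma_k=0$ if $x(k)=0$. Keep $w$ and replace $E(k)$ by $E(k)+s_k\Gamma_k\in\cE_{\gamma+\e}$, where the $s_k$ are independent uniform signs. The new state $\tilde x(k)$ depends only on $s_0,\dots,s_{k-1}$ and has mean $x(k)$. Therefore the new output satisfies
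\[
\mathbb E\,\tilde z(k+1)=z(k+1),\qquad \mathbb E\,[s_k\tilde z(k+1)]=\cH\Gamma_kx(k).
\]
Bessel's inequality gives $\mathbb E|\tilde z(k+1)|^2\ge|z(k+1)|^2+\e^2|x(k)|^2$. Summing over $k$, we obtain
\[
\|w\|^2\ge\mathbb E\|\tilde z\|^2\ge\|z\|^2+\e^2\|x\|^2\ge(1+\e^2)\|z\|^2.\qquad\blacksquare
\]

Next we reduce admissibility to a condition on a window of $L$ steps. For $G$ as in \eqref{pattern}, introduce the variables
\[
v=(\xi_0,\dots,\xi_{L-1},x_L),\qquad \xi_k=(x_k,d_k,w_k),
\]
and write $G\xi_k=(\hat x_k,q_k,z_k)$. Here $d_k$ stands for $F(k)\cN x_k$. Consider the following $2L+1$ quadratic forms in $v$:
\begin{equation}\label{forms}
\begin{gathered}
f_k=\gamma^2|x_k|^2-|x_{k+1}-\hat x_k|^2,\qquad g_k=|q_k|^2-|d_k|^2\qquad(0\le k<L),\\
J=\sum_{k=0}^{L-1}\left(|z_k|^2+\eta|x_k|^2-|w_k|^2\right)-\frac{L\eta}{2}|x_0|^2 .
\end{gathered}
\end{equation}
We use the constants
\begin{equation}\label{const}
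L=\e^{-23},\qquad \eta=\e^{11},\qquad \sigma=\e^{26}.
\end{equation}

\noindent\textbf{Lemma 4.} \emph{(a) If no unit vector makes all the forms \eqref{forms} nonnegative, then $G$ is $\gamma$-admissible.}

\emph{(b) Suppose that $|v|=1$ and that all the forms \eqref{forms} of $G$ are at least $-\sigma^2$ at $v$. Let $G_*$ have the same block structure as $G$ and satisfy (P1)--(P3). Then $|(G_*-G)\xi_k|>\sigma$ for some $k<L$.}

\medskip\noindent\textbf{Proof:} (a) Every window of a trajectory of $(\Sigma_2)$ has $f_k\ge0$ and $g_k\ge0$, and hence $J\le0$. For $w=0$ this gives $\sum_{k<L}|x_k|^2\le\frac L2|x_0|^2$. So $|x|^2$ is halved within $L$ steps from any starting time. Since $\cE_\gamma$ is bounded, the decay is uniformly exponential.

Now let $x(0)=0$ and $w\in\ell_2$, so that $x\in\ell_2$. Extend the signals by zero to negative times, and sum $J\le0$ over all positions of the window. The result is
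\[
L\left(\|z\|^2+\eta\|x\|^2-\|w\|^2\right)\le\tfrac12L\eta\|x\|^2,
\]
which implies $\|z\|\le\|w\|$.

(b) Suppose instead that $|(G_*-G)\xi_k|\le\sigma$ for all $k$. Mark the blocks of $G_*$ by a star. The inequalities $f_k,g_k\ge-\sigma^2$ give
\[
|x_{k+1}-\cA_*x_k-\cM_*d_k-\cB_*w_k|\le\gamma|x_k|+2\sigma,\qquad |d_k|\le|\cN_*x_k|+2\sigma .
\]
In particular, $d_k$ is within $2\sigma$ of $F_k\cN_*x_k$ for some $\|F_k\|\le1$. By (P1), there are matrices $E_k$ in the set $\cE_\gamma$ of $G_*$ such that
\[
x_{k+1}=E_kx_k+\cB_*w_k+e_k,\qquad |e_k|\le2\sigma+2\sigma/\e\le3\sigma/\e .
\]
Take sequence norms over the window, including $x_L$ in $\|x\|$, and put
\[
\alpha=\|w\|,\qquad\beta=|x_0|+3\sigma\sqrt L/\e .
\]
Split $x$ into the response to $w$ and the response to $x_0$ and $e$. The bounds in (P2) sum over $j$ to $\e^{-3}$. Young's convolution inequality, (P1), (P3) and $|z_k-\cH_*x_k|\le\sigma$ therefore give
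\begin{equation}\label{xz}
\|x\|\le\e^{-4}\alpha+\e^{-3}\beta,\qquad
\|z\|\le(1+\e^2)^{-1/2}\alpha+2\e^{-4}\beta .
\end{equation}
Consequently
\[
1=|v|\le\|x\|+\|d\|+\alpha\le(1+\e^{-1})\|x\|+2\sigma\sqrt L+\alpha\le2\e^{-5}(\alpha+\beta),
\]
so that $\alpha^2+\beta^2\ge\e^{10}/8$.

Square the bounds \eqref{xz} using $(a+b)^2\le(1+t)a^2+(1+1/t)b^2$, with $t=1$ and $t=\e^2/2$ respectively. Since $\e\le1/10$,
\[
\eta\|x\|^2\le\frac{\e^2}{5}\alpha^2+\beta^2,\qquad
\|z\|^2\le\Big(1-\frac{\e^2}{3}\Big)\alpha^2+9\e^{-10}\beta^2 .
\]
Also $\beta^2\le2|x_0|^2+18\e^{27}$. Hence
\begin{align*}
J&\le-\frac{\e^2}{8}(\alpha^2+\beta^2)+10\e^{-10}\beta^2-\frac{\e^{-12}}{2}|x_0|^2\\
&\le-\frac{\e^{12}}{64}+180\e^{17}+\Big(20\e^{-10}-\frac{\e^{-12}}{2}\Big)|x_0|^2
\le-\frac{\e^{12}}{100}<-\sigma^2 .
\end{align*}
This contradicts $J\ge-\sigma^2$. $\blacksquare$

\subsection{An LMI Test for a Given Gain}

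The S-procedure gives only a sufficient test for the hypothesis of Lemma 4(a). We add one matrix variable to it and branch on the eigenvectors of that variable.

Let $Q_1,\dots,Q_\ell$ be symmetric matrices of norm at most one. Let $0<\delta\le1$ and $\tau=\delta^2/(64(\ell+1))$. For a given vector $a$, consider the following LMI problem in a symmetric matrix $W$ and scalars $\lambda_i,\rho$:
\begin{equation}\label{LMI}
\begin{gathered}
W\ge0,\qquad\lambda_i\ge0,\qquad\tr W+\textstyle\sum_i\lambda_i=1,\\
\begin{bmatrix}W-\sum_i\lambda_iQ_i+\rho I&-Wa\\ -a^TW&a^TWa-\rho-\tau\end{bmatrix}\ge0 .
\end{gathered}
\end{equation}
The test builds a tree with root $a=0$ at depth zero, and solves \eqref{LMI} at each node. If \eqref{LMI} is infeasible at some node, the test \emph{rejects}. At a feasible node of depth less than $\lfloor2/\tau\rfloor$, take an orthonormal eigenbasis of the solution $W$. The children of the node are the vectors $a\pm\sqrt{\tau/2}\,e$, where $e$ runs over the basis vectors with eigenvalue at least $\tau/2$. If all nodes are feasible, the test \emph{accepts}.

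\medskip\noindent\textbf{Lemma 5.} \emph{If the test accepts, no unit vector $v$ satisfies $v^TQ_iv\ge0$ for all $i$. If it rejects, one can construct a unit vector $v$ with $v^TQ_iv\ge-\delta$ for all $i$. In either case at most $3(4/\tau)^{2/\tau}$ LMI problems are solved.}

\medskip\noindent\textbf{Proof:} Suppose that the test accepts and that a unit vector $v$ has $v^TQ_iv\ge0$ for all $i$. Evaluating the last inequality of \eqref{LMI} at the vector $(v,1)$ gives, at every node,
\begin{equation}\label{far}
(v-a)^TW(v-a)\ge\tau .
\end{equation}
Consider a node with $|v-a|\le1$. The eigenvalues below $\tau/2$ contribute at most $\tau/2$ to \eqref{far}. The others have sum at most one, so one of their basis vectors satisfies $|e^T(v-a)|\ge\sqrt{\tau/2}$. By Lemma 2, passing to a suitable child lowers $|v-a|^2$ by at least $\tau/2$. Starting from the root, we reach a node of depth $\lfloor2/\tau\rfloor$ with $|v-a|^2<\tau/2$. This contradicts \eqref{far}, because $\|W\|\le1$.

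Now suppose that \eqref{LMI} is infeasible at $a$. On the compact convex set of pairs $(X,\bar v)$ with
\begin{equation}\label{moment}
\begin{bmatrix}X&\bar v\\ \bar v^T&1\end{bmatrix}\ge0,\qquad\tr X=1,
\end{equation}
define $Y=X-a\bar v^T-\bar va^T+aa^T$ and the payoff $\tr(WY)-\sum_i\lambda_i\tr(Q_iX)$. Here $(W,\lambda)$ ranges over the set given by the first line of \eqref{LMI}. For fixed $(W,\lambda)$, minimizing the payoff over \eqref{moment} is a strictly feasible semidefinite program. By strong duality, its value is at least $\tau$ exactly when the second line of \eqref{LMI} holds for some $\rho$. So its value is below $\tau$ for every $(W,\lambda)$. By the minimax theorem, some pair satisfying \eqref{moment} has
\[
Y\le\tau I,\qquad\tr(Q_iX)\ge-\tau\quad\text{for all }i .
\]
Finding this pair is one more LMI problem.

Put $S=X-\bar v\bar v^T=Y-(\bar v-a)(\bar v-a)^T$. Then $0\le S\le\tau I$ and $|\bar v|^2+\tr S=1$. Take a spectral decomposition $S=\sum_jb_jb_j^T$, and let $\tilde v=\bar v+\sum_js_jb_j$ with independent uniform signs $s_j$. For symmetric $Q$ with $\|Q\|\le1$, the variable $\tilde v^TQ\tilde v$ has mean $\tr(QX)$ and variance
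\[
4\sum_j(b_j^TQ\bar v)^2+4\sum_{i<j}(b_i^TQb_j)^2\le4\bar v^TQSQ\bar v+2\tr(QSQS)\le4\tau .
\]
So the squared deviations from the mean, summed over $Q=I,Q_1,\dots,Q_\ell$, have expectation at most $\delta^2/16$. This sum is an explicit quartic polynomial in the signs. Fix the signs one at a time without increasing its conditional expectation. Each deviation is then at most $\delta/4$. Thus $|\tilde v|^2\ge3/4$ and $\tilde v^TQ_i\tilde v\ge-\tau-\delta/4\ge-\delta/2$. The vector $v=\tilde v/|\tilde v|$ has the required property.

Since $\tr W\le1$, each node has at most $4/\tau$ children. The tree therefore has at most $2(4/\tau)^{2/\tau}$ nodes, which gives the count. $\blacksquare$

\subsection{Finite LMI Solution}

We now search for the gain. If $m\le p$, we work with the matrices $G(K)$. Let the columns of $U$ and of $V^T$ be orthonormal bases of the ranges of $\widehat B$ and $\widehat C^T$. Put $G_\perp=G(0)-UU^TG(0)V^TV$. As $K$ varies, $G(K)$ runs exactly over the matrices
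\begin{equation}\label{param}
G_Z=G_\perp+UZV,\qquad\text{and}\qquad Z=U^TG_ZV^T .
\end{equation}
If $m>p$, we apply the same construction to $G(K)^T=G(0)^T+\widehat C^TK^T\widehat B^T$. In both cases $Z$ has $r_0\le r$ rows. A gain corresponding to $Z$ is always given by
\begin{equation}\label{gain}
K=\widehat B^+(\overline G-G(0))\widehat C^+,
\end{equation}
where $\overline G=G_Z$ if $m\le p$ and $\overline G=G_Z^T$ otherwise. If $\widehat B$ or $\widehat C$ vanishes, there is only one closed loop, and the tree below consists of its root.

Let $\mathcal S$ be the set obtained by normalizing the nonzero integer vectors in $\mathbb R^{r_0}$ of length at most $\frac32\sqrt{r_0}$. The unit cubes centred at these integer vectors lie in a ball of radius $2\sqrt{r_0}$, whose volume is at most $(8\pi\mathrm e)^{r_0/2}$. So $\mathcal S$ has at most $9^r$ elements. Moreover,
\begin{equation}\label{net}
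\max_{h\in\mathcal S}h^Tb\ge|b|/2\qquad\text{for all }b\in\mathbb R^{r_0}.
\end{equation}
Indeed, scaling $b\neq0$ to length $\sqrt{r_0}$ and rounding its entries turns it by at most $\pi/6$.

Let $\Pi$ replace every singular value above $2/\e$ by $2/\e$. This is the Frobenius projection onto the convex set $\{Z:\|Z\|\le2/\e\}$. Given $\gamma$ and $\e$, the design procedure is as follows.
\begin{enumerate}
\item If $\|G_\perp\|>4/\e$, report failure. Otherwise start a tree with root $Z=0$.
\item At a node $Z$, take the forms \eqref{forms} of $G_Z$ and multiply them by $\e^{12}$. Apply the test of Lemma 5 to their matrices, with $\delta=\e^{12}\sigma^2$.
\item If the test accepts, return the gain \eqref{gain} and stop.
\item If it rejects, let $v=(\xi_0,\dots,\xi_{L-1},x_L)$ be the vector given by Lemma 5. If the node has depth less than $16r\e^{-54}$, give it the children
\[
\Pi\Big(Z+\frac\sigma2\,h\,(V\xi_k)^T\Big),\qquad h\in\mathcal S,\quad0\le k<L .
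\]
\item Continue with any untested node. If none is left, report failure.
\end{enumerate}

\noindent\textbf{Theorem 1.} \emph{Consider a system of class $(\Sigma_1)$ with the nonlinearities \eqref{lip}. Let $\mu>0$ and $0\le\gamma\le1$, let $1/\e\ge10$ be an integer, and put $r=\min(m,p)$.
\begin{itemize}
\item[(i)] If the procedure returns $K$, then $u=Ky$ makes the origin globally exponentially stable and gives $\|z\|\le\mu\|w\|$ from zero initial state. This holds for all uncertainties $F$ and all $\Phi$ satisfying \eqref{lip}.
\item[(ii)] If a $(\gamma+\e)$-admissible gain exists, the procedure returns a gain.
\item[(iii)] The procedure solves at most
\[
\exp\left(r^2\e^{-57}+\e^{-157}\right)
\]
LMI problems, whose matrix blocks have order at most $2\bar n\e^{-23}$.
\end{itemize}}

\noindent\textbf{Proof:} Every node has $\|G_Z\|\le6/\e$. On unit vectors, the forms $f_k$ and $g_k$ are therefore at most $(1+6/\e)^2$ in absolute value. The form $J$ lies between $-1-\e^{-12}/2$ and $1+36\e^{-2}$. So the scaled matrices in Step 2 have norm at most one, and Lemma 5 applies.

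(i) If the test accepts, $G_Z$ is $\gamma$-admissible by Lemmas 5 and 4(a). Lemma 1 and its proof give the conclusion.

(ii) Let $G_*=G_{Z_*}$ be the matrix \eqref{param} of a $(\gamma+\e)$-admissible gain. By Lemma 3 it satisfies (P1)--(P3). From \eqref{param} and (P1),
\[
\|Z_*\|\le2/\e,\qquad\|G_\perp\|\le4/\e,\qquad\|Z_*\|_F^2\le4r\e^{-2}.
\]
In particular, Step 1 does not report failure.

Suppose that a node $Z$ is rejected. At the resulting vector $v$, all the forms of $G_Z$ are at least $-\sigma^2$. By Lemma 4(b), there is a $k$ with
\[
|(Z_*-Z)V\xi_k|=|(G_*-G_Z)\xi_k|>\sigma .
\]
Thus $Z\ne Z_*$. By \eqref{net}, some $h\in\mathcal S$ satisfies $h^T(Z_*-Z)V\xi_k\ge\sigma/2$. The left side is the Frobenius inner product of $Z_*-Z$ with $h(V\xi_k)^T$, and $\|h(V\xi_k)^T\|_F\le1$. The map $\Pi$ is nonexpansive and fixes $Z_*$. By Lemma 2, the child $Z'$ associated with $h$ and $k$ satisfies
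\[
\|Z_*-Z'\|_F^2\le\|Z_*-Z\|_F^2-\sigma^2/4 .
\]
If every node were rejected, following such children from the root would lead to a node of depth $16r\e^{-54}$ with
\[
\|Z_*-Z\|_F^2\le4r\e^{-2}-16r\e^{-54}\sigma^2/4=0 .
\]
This is impossible, since a rejected node differs from $Z_*$.

(iii) We use $\ln(1/\e)\le1/(4\e)$. Each node has at most $9^rL\le\exp(6r/\e)$ children. So the tree of gains has at most
\[
2\exp(96r^2\e^{-55})\le\exp(r^2\e^{-57})
\]
nodes. In each test, $\ell=2L+1$ and $\tau=\e^{128}/(128(L+1))\ge\e^{154}$. By Lemma 5, a test solves at most $3\exp(78\e^{-155})\le\exp(\e^{-157})$ LMI problems. Their blocks have order at most $(L+1)\bar n+1\le2\bar nL$. $\blacksquare$

\medskip
Letting $\e$ decrease gives a necessary and sufficient condition.

\medskip\noindent\textbf{Corollary 1.} \emph{For a system of class $(\Sigma_1)$, $\mu>0$ and $0\le\gamma\le1$, the following are equivalent.
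\begin{itemize}
\item[(a)] Some gain is $\gamma$-admissible with an attenuation level smaller than $\mu$.
\item[(b)] $\gamma<\gamma^*$.
\item[(c)] The procedure returns a gain for some $\e$.
\end{itemize}}

\noindent\textbf{Proof:} Assume (a). By Lemma 1, products from $\cE_\gamma$ decay uniformly. So the map from an additive input in the state equation to $x$ has $\ell_2$ norm at most some constant $c$, for all sequences in $\cE_\gamma$. Increase $\gamma$ by a small $t>0$. Uniform decay persists, by continuity of products of a fixed length. The map changes in norm by at most $tc^2/(1-tc)$. The attenuation level thus stays below $\mu$, which gives (b).

If (b) holds, Theorem 1(ii) gives (c) for every $\e<\gamma^*-\gamma$.

Assume (c). At the accepted node, the minimum of the forms \eqref{forms} is negative on the whole unit sphere. By compactness, this persists if $K$ is fixed and $\mu$ is slightly decreased in \eqref{GK}. Lemmas 4(a) and 1 give (a). $\blacksquare$

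\medskip\noindent\textbf{Corollary 2.} \emph{For a system of class $(\Sigma_1)$, at most $1+\lceil\log_2(1/\e)\rceil$ runs of the procedure either prove that $\gamma^*\le\e$, or produce a number $\hat\gamma$ and a $\hat\gamma$-admissible gain with}
\[
\hat\gamma\le\gamma^*\le\hat\gamma+2\e .
\]

\noindent\textbf{Proof:} By Theorem 1(ii), failure at $\gamma$ implies $\gamma^*\le\gamma+\e$. This settles the case of failure at $\gamma=0$. Otherwise the procedure succeeds at $0$. It must fail at $1$, since no gain is $1$-admissible. Bisect over the multiples of $\e$, keeping a success at the lower end and a failure at the upper end. This ends with a success at some $\hat\gamma$ and a failure at $\hat\gamma+\e$. $\blacksquare$

\medskip\noindent\textbf{Remark 1.} No valid design for $(\Sigma_1)$, whatever its Lyapunov function, can improve on $\hat\gamma$ by more than $2\e$. For comparison, consider Theorem 1 of \cite{AM} in its own notation. When it yields a gain, principal submatrices of its first LMI give $\alpha^{-1}I<P<\frac23\epsilon_1I$ and $2\widetilde A^TP\widetilde A<P$, where $\widetilde A=A+B_1KC$. It therefore needs a closed loop of spectral radius below $1/\sqrt2$, and it certifies only constants below $\sqrt{2/3}$. The value $1.6584$ reported in the example of \cite{AM} cannot be admissible, since it exceeds one.

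\medskip\noindent\textbf{Remark 2.} When $N=0$ and $H=0$, the inequality $\gamma^*>0$ says that $A+B_1KC$ is Schur for some $K$. Deciding this is NP-hard already for $r=1$ \cite[Theorem 5]{Ahmadi}. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time method must therefore allow some tolerance. We do not know the best possible dependence on $r$ and $\e$.

\medskip\noindent\textbf{Remark 3.} Apart from the LMI problems, each node needs only spectral decompositions and polynomially many arithmetic operations. We treat all of these as exact and do not analyse rounding errors. The constants \eqref{const} have not been optimized and are too large for direct use. They are needed only to guarantee success. The proofs of Lemma 4(a) and of the first claim of Lemma 5 hold for all $L\ge1$ and $\eta,\tau>0$, so a gain accepted with more modest values is still admissible.

\section{Robustness Against Nonlinear Uncertainty}

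In \cite{AM}, the surplus of the certified Lipschitz constant over the actual one serves as a margin against errors in the nonlinearity. We show that the margin given by Corollary 2 is nearly the largest possible. We then return to the time-invariant nonlinearities considered in \cite{AM}.

\subsection{Norm-Wise Robustness}

Let the nonlinearity be $\Phi_0+\Delta\Phi$, where $\Phi_0$ and $\Delta\Phi$ satisfy \eqref{lip} with constants $\gamma_0$ and $\theta$. The first half of the next statement is the argument of \cite[Proposition 1]{AM}.

\medskip\noindent\textbf{Proposition 1.} \emph{Suppose that Corollary 2 produces $K$ and $\hat\gamma\ge\gamma_0$. If $\theta\le\hat\gamma-\gamma_0$, then $K$ meets the stability and $H_\infty$ requirements for all such pairs $(\Phi_0,\Delta\Phi)$. If $\theta>\hat\gamma-\gamma_0+2\e$, no gain meets them for all such pairs.}

\medskip\noindent\textbf{Proof:} The sum satisfies \eqref{lip} with constant $\gamma_0+\theta$, which proves the first claim. Conversely, every function with constant $\gamma_0+\theta$ is such a sum, as one sees by splitting it in the ratio $\gamma_0:\theta$. A gain that works for all pairs is thus $(\gamma_0+\theta)$-admissible. Hence $\gamma_0+\theta\le\gamma^*\le\hat\gamma+2\e$. $\blacksquare$

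\subsection{Time-Invariant Nonlinearities}

The functions $\Phi(x,u)$ of \cite{AM} do not depend on $k$, so our gains are valid for them. The next result shows that the upper bound $\gamma^*$ applies to them as well.

\medskip\noindent\textbf{Proposition 2.} \emph{Let $KC\ne0$. Suppose that $K$ meets the stability and $H_\infty$ requirements for all $F$ and all time-invariant $\Phi(x,u)$ satisfying \eqref{lip}. Then $K$ is $\gamma'$-admissible for every $0\le\gamma'<\gamma$. In particular, $\gamma\le\gamma^*$.}

\medskip\noindent\textbf{Proof:} Suppose that $K$ is not $\gamma'$-admissible. By the proof of Lemma 1, some closed-loop trajectory with $\Phi=\Delta(k)x$ and $\|\Delta(k)\|\le\gamma'$ is of one of two kinds.

In the first case, $w=0$ and $x(k)$ does not tend to zero. Then $x(k)\ne0$ for all $k$, and we put $k_0=0$. In the second case, $x(0)=0$ and
\[
\sum_{k=1}^{j}|z(k)|^2>\mu^2\sum_{k=0}^{j-1}|w(k)|^2
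\]
for some $j$. Choose such a trajectory with the least $j$ and stop it at time $j$. Then $x(k)\ne0$ for $1\le k\le j$, since a zero state would give a shorter violating trajectory. Here we put $k_0=1$.

We perturb the trajectory so that its control values become distinct. Choose $\tilde F(k)=t_kF(k)$, with $t_k<1$ close to one, so that $K(C+M_2\tilde F(k)N)\ne0$. Since $KC\ne0$, this excludes at most one value of $t_k$. Put $\tilde x(k)=x(k)$ for $k\le k_0$. For $k>k_0$, successively choose $\tilde x(k)$ close to $x(k)$ so that
\[
\tilde u(k)=K(C+M_2\tilde F(k)N)\tilde x(k)+KDw(k)
\]
differs from all earlier values of $\tilde u$. This excludes only finitely many proper affine subspaces. Define
\[
\phi(k)=\tilde x(k+1)-(A+M_1\tilde F(k)N)\tilde x(k)-B_1\tilde u(k)-B_2w(k).
\]
For $k\ge k_0$, the unperturbed residual has norm at most $\gamma'|x(k)|<\gamma|x(k)|$. So the tolerances can be fixed in advance, depending on $k$, such that $\tilde x(k)\ne0$, $|\phi(k)|\le\gamma|\tilde x(k)|$, and the violation persists.

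Set $\Phi(x,\tilde u(k))=\phi(k)\tilde x(k)^Tx/|\tilde x(k)|^2$ for the steps $k\ge k_0$, and $\Phi(x,u)=0$ for all other $u$. This function is time-invariant and satisfies \eqref{lip}. Together with $\tilde F$ it generates $\tilde x$, contrary to the hypothesis. $\blacksquare$

\medskip\noindent\textbf{Remark 4.} In \cite{AM}, $C$ has full row rank, so Proposition 2 covers every nonzero gain. The proof uses the fact that, as in \cite{AM}, no regularity in $u$ is imposed on $\Phi$. If more is known, for instance that $\Phi$ depends on $x$ alone, our gains remain valid but we do not claim that they are nearly optimal.

\section{Numerical Example}

The following example can be checked by hand. Let $\mu=35$, $M_2=0$, $D=0$ and
\[
A=\begin{bmatrix}0&0.9\\1&0.45\end{bmatrix},\quad
B_1=B_2=M_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=H=\begin{bmatrix}1&0\end{bmatrix},\quad
N=\begin{bmatrix}0.45&0.45\end{bmatrix}.
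\]
The matrix $A$ has the unstable eigenvalue $1.2$. Write $A_K=A+B_1KC$. For $K=-1.45$ and $|F|\le1$,
\[
A_K+M_1FN=\begin{bmatrix}0&0.9\\0.45(F-1)&0.45(F+1)\end{bmatrix}
\]
has absolute row sums $0.9$. Take $\gamma=0.05$. Since $0.9+0.05\sqrt2<0.971$, the maximum norm of the state satisfies
\[
|x(k+1)|_\infty\le0.971\,|x(k)|_\infty+|w(k)| .
\]
The closed loop is thus stable, with $\ell_2$ gain at most $1/0.029<35$. Hence $\gamma^*\ge0.05$, and Theorem 1 guarantees a design for every $\gamma\le0.05-\e$.

On the other hand, no gain admits a constant quadratic Lyapunov function, even when $\Phi=0$. With $c=-0.9(1+K)$, the characteristic equation of $A_K+M_1FN$ is
\begin{equation}\label{char}
\lambda^2-0.45\lambda+c=0.45F(\lambda+0.9).
\end{equation}
Stability at $F=1$ and $F=-1$ requires $0.305<c<0.595$. At $\lambda=\exp(\mathrm i\pi/3)$, the left side of \eqref{char} then has squared modulus
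\[
(c-0.725)^2+\tfrac34(0.55)^2<0.41,
\]
whereas $|0.45(\lambda+0.9)|^2>0.54$. So some complex $F$ with $|F|<1$ puts an eigenvalue on the unit circle.

Suppose that $x^TPx$, with $P>0$, decreased strictly for all real $|F|\le1$. The S-lemma \cite{Polik} would give a $t\ge0$ for which the form
\[
(A_Kx+M_1d)^TP(A_Kx+M_1d)-x^TPx+t\left(|Nx|^2-|d|^2\right)
\]
is negative definite in $(x,d)$. Its Hermitian extension would be negative definite too. But it is nonnegative at the eigenvector just found, with $d=FNx$. Thus every design based on a constant quadratic Lyapunov function fails on this plant. This includes that of \cite{AM}, even if its underlying bilinear inequalities are solved globally.

\section{Conclusions}

For discrete-time systems with an unknown globally Lipschitz nonlinearity and one norm-bounded time-varying uncertainty, the best Lipschitz constant attainable by a static gain at a given $H_\infty$ level can be found to any additive accuracy from finitely many LMI problems. Their number is bounded in terms of the accuracy and the smaller of the input and output dimensions. The resulting condition is necessary and sufficient for the strict problem. Reducing the constants to a practical size remains open.

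\end{document}
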